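\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Dual Averaging Is Optimal at All Horizons\\ for Nonconvex Smooth Stochastic Optimization}
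\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Dual Averaging (SDA) sets each iterate to a multiple of the unweighted sum of all past gradients. Liu, Saad, Kot{\l}owski and Orabona proved that, on smooth non-convex objectives, it reduces the squared gradient norm at the rate $\cO(1/T+\sigma\log T/\sqrt T)$. We remove the logarithm. With decreasing step sizes computed from the trajectory, and an output sampled from a window of past iterates, a single run of SDA attains the minimax rate $\cO(1/T+\sigma/\sqrt T)$ without knowing $T$. The bound holds with the supremum over all horizons inside the expectation, and the rate is $o(1/\sqrt T)$ on each fixed problem. We also let the variance grow up to quadratically with the distance from the initial point. For quadratic growth we obtain the optimal rate $\cO(T^{-1/3})$, again with no logarithm. Under sub-Gaussian noise we prove a high-probability bound that is uniform in time. Finally, we show that the logarithm cannot be removed for the original step sizes, whichever iterate is returned.
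\end{abstract}

\section{Introduction}

Dual averaging \citep{Nesterov,Xiao} gives all gradients the same weight. Starting at $\bx_1=\bzero$ and observing a stochastic gradient $\bg_t$ at each $\bx_t$, it plays
\begin{equation}\label{eq:sda}
\bx_{t+1}=-\eta_t\sum_{i=1}^t\bg_i .
\end{equation}
For a constant step size this is Stochastic Gradient Descent (SGD). The two methods differ once the step size varies, as it does when the length of the run is not fixed in advance. The guarantees that are specific to SDA are therefore those that hold for one run at every horizon.

\citet{Liu25} gave the first such guarantee for smooth non-convex objectives that does not assume bounded iterates. If the variance is at most $\rho\norm{\nabla f(\bx)}^2+\sigma^2$, their step sizes of order $1/\sqrt t$ yield
\begin{equation}\label{eq:old}
\frac1T\sum_{t=1}^T\E\norm{\nabla f(\bx_t)}^2=\cO\Big(\frac1T+\frac{\sigma\log T}{\sqrt T}\Big).
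\end{equation}
This is a factor $\log T$ above the minimax rate \citep{Arjevani}. In convex optimization, avoiding such a logarithm is one of the reasons to use dual averaging. We ask whether the recursion \eqref{eq:sda} can also avoid it without convexity.

\paragraph{Our contribution.}
It can, and no restarts, mini-batches or extra oracle calls are needed. Let $L$ be the smoothness constant, $\Delta$ the initial gap, and $D>0$ an arbitrary guess of $\Delta$. Under the assumptions behind \eqref{eq:old}, we give step sizes and a random output $\widehat\bx_T\in\{\bx_1,\dots,\bx_T\}$ such that
\begin{equation}\label{eq:new}
\E\left[\sup_{T\ge1}\frac{G_T}{(1+\rho)L/T+\sigma\sqrt{L/(DT)}}\right]\le C(\Delta+D).
\end{equation}
Here $C$ is universal and $G_T$ is the mean of $\norm{\nabla f(\widehat\bx_T)}^2$ given the run. The same run also improves the uniform average in \eqref{eq:old}, where $\log T$ becomes $\sqrt{\log T}\log\log T$. Our theorem further covers variances that grow with $\norm{\bx}$, and it has a high-probability counterpart. A lower bound shows that a change of step sizes was necessary.

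\paragraph{Organization of the paper.}
Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:setup} lists the assumptions. Section~\ref{sec:exp} contains the step-size rule and the main theorem. Section~\ref{sec:hp} treats sub-Gaussian noise, and Section~\ref{sec:lower} gives the lower bound. Complete proofs are in the Appendix.

\section{Related work}\label{sec:related}

\citet{Jelassi} observed that SDA is SGD on a sequence of quadratically regularized objectives, and analyzed a weighted variant with bounded iterates. \citet{Liu25} showed that the decay of the regularizer compensates for the bias it creates. We use both ideas.

For SGD with a known horizon, \citet{Ghadimi} obtained the rate $L\Delta/T+\sigma\sqrt{L\Delta/T}$, which is optimal \citep{Carmon,Arjevani}. The random output and the guess $D$ come from their work. Restarting SGD with doubled budgets gives this rate in expectation at each fixed $T$, but it discards the gradient sum and is not of the form \eqref{eq:sda}. Non-uniform output weights remove the logarithm for SGD with $1/\sqrt t$ steps if the objective values are assumed bounded \citep{Wang}.

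Variance that grows quadratically with distance is known as Blum--Gladyshev noise. For convex problems it can be controlled by pulling the iterates toward the initial point \citep{Neu,Alacaoglu}, and the regularizer implicit in SDA plays that role here. Without convexity, \citet{FazlaA} proved that the complexity of reaching gradient norm $\varepsilon$ is of order $\varepsilon^{-6}$, and \citet{FazlaB} study intermediate growth rates with adaptive batches. \citet{Wu} showed that SGD tuned to the horizon attains the corresponding rate $T^{-1/3}$. His horizon-free bound is $\cO(T^{-1/3}(\log T)^\kappa)$ for $\kappa>1/3$, and he notes that his results do not reach a horizon-free rate without a logarithm.

Reducing the step size when a statistic signals a lack of progress is an old idea for SGD \citep{Pflug,Chee}. Tests based on the distance travelled appear in \citet{Pesme} and, for non-convex problems, in \citet{Fang}. Our test belongs to this family. The new ingredients are a way to cut the step size of SDA, where every cut moves the iterate, and an accounting that keeps the total cost of the noise bounded over an infinite run.

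\section{Problem Set-up}\label{sec:setup}

We run \eqref{eq:sda} on a differentiable $f:\R^d\to\R$, with the Euclidean norm. Write $\nabla_t=\nabla f(\bx_t)$ and $\bxi_t=\bg_t-\nabla_t$. A quantity indexed by $t$ is \emph{predictable} if $\bg_1,\dots,\bg_{t-1}$ determine it, and $\E_t$ is the expectation given these gradients. The letter $C$ denotes universal constants, which may change from line to line.

\begin{assumption}[Smoothness]\label{a1}
For all $\bx,\by$, we have $f(\by)\le f(\bx)+\inn{\nabla f(\bx)}{\by-\bx}+\frac L2\norm{\by-\bx}^2$.
\end{assumption}

\begin{assumption}[Lower bound]\label{a2}
$f^*:=\inf f>-\infty$. We set $\Delta=f(\bzero)-f^*$.
\end{assumption}

\begin{assumption}[Unbiasedness]\label{a3}
$\E_t\bxi_t=\bzero$.
\end{assumption}

\begin{assumption}[Variance growth]\label{a4}
$\E_t\norm{\bxi_t}^2\le\rho\norm{\nabla_t}^2+V(\norm{\bx_t})$. Here $\rho\ge0$, the function $V:[0,\infty)\to[0,\infty)$ is non-decreasing, and $V(z)/z^2$ is positive and non-increasing for $z>0$.
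\end{assumption}

The setting of \citet{Liu25} is $V\equiv\sigma^2$. Assumption~\ref{a4} also allows $V(z)=\sigma^2+B^2z^q$ for $0\le q\le2$. We leave out $V\equiv0$, where the constant step $1/(L(1+\rho))$ already gives the rate $2(1+\rho)L\Delta/T$. As in \citet{Liu25}, smoothness is required only as an upper bound on $f$.

\begin{assumption}[Sub-Gaussian noise; Section~\ref{sec:hp} only]\label{a5}
$\E_t\exp(\norm{\bxi_t}^2/\sigma^2)\le e$.
\end{assumption}

\section{Bounds in expectation under variance growth}\label{sec:exp}

Fix $D>0$. Our rate is $(1+\rho)LD/T+r_T$, where $r_T>0$ is the unique solution of
\begin{equation}\label{eq:r}
T\,r_T^2=LD\;V\big(D/\sqrt{r_T}\big).
\end{equation}
If $V\equiv\sigma^2$, then $r_T=\sigma\sqrt{LD/T}$. If $V(z)=\sigma^2+B^2z^q$, bounding the sum by twice its larger term gives
\begin{equation}\label{eq:rq}
r_T\le\sigma\sqrt{2LD/T}+\big(2LB^2D^{1+q}/T\big)^{2/(4+q)} .
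\end{equation}

\paragraph{Main Challenges.}
Put $\beta_t=1/\eta_t$ and $\gamma_t=\beta_t-\beta_{t-1}$. Since $\beta_t\bx_{t+1}=\beta_{t-1}\bx_t-\bg_t$, we have the identity of \citet{Jelassi}:
\begin{equation}\label{eq:h}
\bh_t:=\bx_{t+1}-\bx_t=-\eta_t(\nabla_t+\bu_t+\bxi_t),\qquad \bu_t:=\gamma_t\bx_t .
\end{equation}
Noise can raise the objective by about $L\sigma^2\eta_t^2$ per step, and these amounts add up to the logarithm in \eqref{eq:old}. One would like to shrink $\eta_t$ faster whenever descent does not offset them. In SDA, however, this drags the iterate toward the origin, possibly uphill. The potential $f+\frac{\gamma_t}2\norm{\cdot}^2$ pays $\frac12(\gamma_t-\gamma_{t-1})\norm{\bx_t}^2$ whenever $\gamma_t$ rises, and $\norm{\bx_t}$ is unbounded.

We therefore choose the increase in $\gamma_t$ so that the extra pull has length at most the current target accuracy. We pair this with a potential that does not change when the pull is switched on or off.

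\paragraph{The Step-Size Rule.}
Replace $f$ by $f(\sqrt{D/L}\,\cdot)/D$ and $V$ by $V(\sqrt{D/L}\,\cdot)/(LD)$. This preserves \eqref{eq:sda}, multiplies the step sizes by $L$, divides $\Delta$ by $D$, and divides squared gradients and $r_T$ by $LD$. So we take $L=D=1$ in the rule, the lemmas and the proofs. The theorems are stated in the original units.

Let $n(a)=V(1/a)/a^2$. Assumption~\ref{a4} gives
\begin{equation}\label{eq:n}
(a/a')^2\le n(a')/n(a)\le(a/a')^4\qquad(0<a'\le a),
\end{equation}
so $n$ is a continuous decreasing bijection of $(0,\infty)$. Set
\[
A=400,\qquad K=33600,\qquad b_k=\frac1{(k+2)\log_2^2(k+2)}\quad(k\ge0).
\]
Let $a_1$ be the largest $a\le1$ with $n(a)\ge1+\rho$, and let $\beta_0=An(a_1)$.

\begin{enumerate}
\item \emph{Step size.} Given the target accuracy $a_t$ and a switch $s_t\in\{0,1\}$, set
\begin{equation}\label{eq:rule}
\gamma_t=a_t^2+\frac{s_t\,a_t}{\sqrt{\norm{\bx_t}^2+a_t^2}},\qquad
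\beta_t=\beta_{t-1}+\gamma_t,\qquad a_{t+1}=n^{-1}(\beta_t/A).
\end{equation}
\item \emph{Stages.} Let $\bar a_k=2^{-k}a_1$. Step $t$ belongs to stage $k$ if $\bar a_{k+1}<a_t\le\bar a_k$.
\item \emph{Movement.} Let $\omega_t=0$ at the first step of a stage and $\omega_t=1-\eta_t$ otherwise. Starting from $\bd_0=\bzero$ and $v_0=0$, compute after step $t$
\begin{gather*}
\bd_t=\omega_t\bd_{t-1}+\bh_t,\qquad
v_t=\omega_t\big(v_{t-1}+2\inn{\bd_{t-1}}{\bh_t}\big)+\norm{\bh_t}^2,\\
I_t=\eta_t\big(v_t+\norm{\bu_t}^2\big)+\norm{\bh_t}^2 .
\end{gather*}
The number $v_t$ is a weighted mean squared distance from $\bx_{t+1}$ to recent iterates.
\item \emph{Test.} A stage that begins at step $\tau$ begins with $s_\tau=0$. The test \emph{fires} at the first step $j$ of the stage, if any, at which
\begin{equation}\label{eq:test}
\sum_{t=\tau}^j\big(\eta_ta_t^2-I_t/K\big)\ge b_k .
\end{equation}
We set $s_t=1$ for the steps $t>j$ of that stage, and $s_t=0$ for its other steps. The \emph{window} $J_k$ is the set of steps of stage $k$ with $s_t=0$.
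\item \emph{Output.} After $T$ steps, return $\widehat\bx_T=\bx_1$ if $r_T>1$. Otherwise take the window of the last completed stage, or $\{1,\dots,T\}$ if there is none. Draw $t$ from this set with probability proportional to $\eta_t$, and return $\widehat\bx_T=\bx_t$.
\end{enumerate}

Let $G_T$ be the mean of $\norm{\nabla f(\widehat\bx_T)}^2$ over this last draw. Then $\E G_T=\E\norm{\nabla f(\widehat\bx_T)}^2$ and $\min_{t\le T}\norm{\nabla_t}^2\le G_T$.

The step sizes are decreasing and predictable. With reservoir sampling, the method needs $\cO(d)$ memory. If $V\equiv\sigma^2$ and the test never fires, then $\beta_t$ is of order $\beta_0+\sigma\sqrt t$, as in \citet{Liu25}.

\paragraph{A Potential That Ignores the Switch.}
Define
\begin{gather*}
P_a(\bx)=\tfrac{a^2}2\norm{\bx}^2+a\sqrt{\norm{\bx}^2+a^2},\qquad
\Psi_t=f(\bx_t)-f^*+P_{a_t}(\bx_t),\\
H_t=\norm{\nabla_t}^2+\norm{\bu_t}^2+a_t^2 .
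\end{gather*}
The next three lemmas hold under Assumptions~\ref{a1}--\ref{a4}.

\begin{lemma}\label{lem:step}
There are predictable vectors $\by_t$ with $\norm{\by_t}^2\le3H_t$ such that
\begin{equation}\label{eq:step}
\Psi_{t+1}\le\Psi_t-\frac{\eta_t}{40}H_t+21(1-s_t)\eta_ta_t^2-\eta_t\inn{\by_t}{\bxi_t}+\frac32\norm{\bh_t}^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:total}
Let $w_t=\eta_t(H_t+v_{t-1})$, $W=\sum_{t\ge1}w_t$ and $\Psi^*=\sup_t\Psi_t$. Then $\E[W+\Psi^*]\le C(1+\Delta)$.
\end{lemma}

\begin{lemma}\label{lem:window}
Let $M_k=\sum_{t\in J_k}\eta_t\inn{\nabla_t}{\bxi_t}$ and $Y=1+W+\Psi^*+\sup_k|M_k|/b_k$. Then $\E Y\le C(1+\Delta)$, and for every $k$,
\[
S_k:=\sum_{t\in J_k}\eta_ta_t^2\ge b_k,\qquad
\sum_{t\in J_k}\eta_t\norm{\nabla_t}^2\le CY\,\bar a_k^2\sum_{t\in J_k}\eta_t .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a4}, run SDA with the rule above for any $D>0$. There is a random variable $Z$ with $\E Z\le C(1+\Delta/D)$ such that the following hold.
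\begin{enumerate}
\item[(a)] Almost surely, for all $T\ge1$,
\[
G_T\le Z\Big(\frac{(1+\rho)LD}T+r_T\Big).
\]
\item[(b)] $G_T/r_T\to0$ almost surely and in expectation.
\item[(c)] If $V\equiv\sigma^2$, then almost surely, for all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\norm{\nabla f(\bx_t)}^2\le Z\left(\frac{(1+\rho)LD+\sigma^2}T+\sigma\sqrt{\frac{LD\,\ell_T}T}\right),
\]
where $\ell_T=\log(T+15)\,(\log\log(T+15))^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The full argument is in Appendix~\ref{app:exp}. When the switch is on, $\Psi_t$ decreases in expectation despite the noise. When it is off, $\Psi_t$ can gain a multiple of $\eta_ta_t^2$ per step. The test keeps the switch off only while the observed movement covers this gain, up to the summable allowance $b_k$. Movement is in turn bounded by descent, which gives Lemma~\ref{lem:total}. If the test fires, the iterates have moved little, so $f$ has dropped little and the gradients in the window are small. If it does not fire, the window is long and the same conclusion holds. Finally, the term $a_t^2$ in \eqref{eq:rule} forces $a_{T+1}^2\le20r_T$.
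\end{proof}

For $V\equiv\sigma^2$, part (a) gives \eqref{eq:new}. For $V(z)=\sigma^2+B^2z^2$, $\rho=0$ and $D=\Delta$, part (a) and \eqref{eq:rq} show that one run reaches $\E\norm{\nabla f(\widehat\bx_T)}^2\le\varepsilon^2$, for every $\varepsilon$, once
\[
T\ge C\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{LB^2\Delta^3}{\varepsilon^6}\Big).
\]
When $\varepsilon^2/(L\Delta)$ is below a universal constant and the dimension is unrestricted, each of the three terms is a lower bound for all randomized algorithms, up to a constant factor. See \citet{Carmon}, \citet{Arjevani} and \citet[Theorem~1]{FazlaA}, respectively. Their hard instances depend on $\varepsilon$, so there is no conflict with part (b).

\begin{remark}[Comparison with \citet{Liu25}]
For $V\equiv\sigma^2$ we use the same assumptions and need to know the same constants $L,\rho,\sigma$. Part (a) removes $\log T$ and holds at all horizons at once, hence also at a horizon chosen by looking at the run. For $D=\Delta$ it also replaces their term $(1+\rho)^2L\Delta/T$ by $(1+\rho)L\Delta/T$. Its output is not uniform over the iterates. Part (c) is the improvement for the uniform output that they consider.
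\end{remark}

When the growth is exactly quadratic, the optimal order in $T$ does not need the test. This gives a rate without a logarithm for the criterion used by \citet{Wu}.

\begin{proposition}\label{prop:bg}
Let Assumptions~\ref{a1}--\ref{a4} hold with $V(z)=\sigma^2+B^2z^2$ and $B>0$. With $s_t\equiv0$, the step sizes \eqref{eq:rule} are deterministic and $\frac1T\sum_{t\le T}\E\norm{\nabla f(\bx_t)}^2=\cO(T^{-1/3})$. The hidden constant depends only on $L,D,\Delta,\rho,\sigma,B$.
\end{proposition}

\section{High probability convergence at all horizons}\label{sec:hp}

For sub-Gaussian noise, \citet{Liu25} proved a bound of order $(\log T+\log\frac1\delta)/\sqrt T$ at each fixed $T$, using exponential moment estimates of \citet{Liu23}. We apply an exponential moment argument to the single variable $Z$. This removes $\log T$ and needs no union bound over horizons.

\begin{theorem}\label{thm:hp}
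Under Assumptions~\ref{a1}--\ref{a3} and~\ref{a5}, run the rule with $\rho=0$ and $V\equiv\sigma^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the variable in Theorem~\ref{thm:main} satisfies $Z\le C(\Delta/D+\log(e/\delta))$. On this event, for all $T\ge1$,
\[
\min_{t\le T}\norm{\nabla f(\bx_t)}^2\le G_T\le C\Big(\Delta+D\log\frac e\delta\Big)\left(\frac LT+\sigma\sqrt{\frac L{DT}}\right).
\]
\end{theorem}

The choice $D=\Delta/\log(e/\delta)$ turns the bound into $C\big(L\Delta/T+\sigma\sqrt{L\Delta\log(e/\delta)/T}\big)$.

\section{Predetermined step sizes}\label{sec:lower}

Neither a sharper analysis nor a better choice of iterate can remove the logarithm for the step sizes behind \eqref{eq:old}. Our construction adapts an idea that \citet{Drori} used for SGD: noise in fresh coordinates raises the objective, and this rise allows a longer slope in another coordinate.

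\begin{proposition}\label{prop:lower}
Let $1\ge\eta_1\ge\eta_2\ge\dots>0$ be deterministic with $\gamma_t\to0$. Put
\[
E_t=1+\sum_{j\le t}\eta_j^2,\qquad m_T=\min\Big\{1,\ \min_{t\le T}\frac{E_t}{t\eta_t}\Big\}.
\]
There is $c>0$, depending only on the schedule, with the following property. For every $T$ there are a function $f\ge0$ with $f(\bzero)\le1$ and $1$-Lipschitz gradient, and an unbiased oracle with $\norm{\bxi_t}\le1$, for which SDA always has $\min_{t\le T}\norm{\nabla f(\bx_t)}^2\ge c\,m_T$.

Moreover, $\sqrt T\,m_T\to\infty$. For $\eta_t=1/(1+\sqrt t)$, which is the schedule of \citet{Liu25} when $L=\sigma=1$ and $\rho=0$, we have $m_T\ge\log T/(4\sqrt T)$.
\end{proposition}

\section{Conclusion, Limitations and Future Work}

One run of dual averaging, with equal weights on all gradients, attains the minimax stationarity rate at every horizon. This holds for bounded and for quadratically growing variance. Under sub-Gaussian noise it holds with high probability, uniformly in time.

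\paragraph{Limitations and Future Work.}
Our numerical constants are large, and we make no claim about practical performance. The rule needs $L$, $\rho$ and $V$, so it does not settle the question of \citet{Liu25} about AdaGrad step sizes. The uniform average in Theorem~\ref{thm:main}(c) keeps a factor $\sqrt{\log T}\log\log T$, which we have not shown to be necessary. Proposition~\ref{prop:lower} covers only monotone schedules with $\gamma_t\to0$. Noise of infinite variance is not treated.

\appendix
\section{Appendix}

Throughout, $L=D=1$. Elementary properties of the rule are collected in Lemma~\ref{lem:facts}, whose proof uses none of the other lemmas.

Assumption~\ref{a1} with $\by=\bx-\nabla f(\bx)$ gives
\begin{equation}\label{eq:self}
\norm{\nabla f(\bx)}^2\le2\big(f(\bx)-f^*\big).
\end{equation}
Hence $f-f^*$, $\norm{\nabla f}^2$ and $V$ all grow at most quadratically. By induction, $\bx_t$, $\nabla_t$ and $\bxi_t$ are square integrable, and $\Psi_t$, $v_t$ and $I_t$ are integrable.

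\subsection{Missing Proofs in Section~\ref{sec:exp}}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the index $t$, and put
\[
m=\sqrt{\norm{\bx}^2+a^2},\qquad \bp=\nabla P_a(\bx)=(a^2+a/m)\bx,\qquad \lambda=1-\eta\gamma/4 .
\]
Lemma~\ref{lem:facts}(i) gives $1-1/800\le\lambda\le1$. Since $a\le1$, we have $\nabla^2P_a\preceq2I$. Also $P_{a'}\le(a'/a)P_a$ for $a'\le a$, so $P_{a_{t+1}}\le\lambda P_a$ by Lemma~\ref{lem:facts}(ii). The quadratic upper bounds for $f$ and $\lambda P_a$, together with \eqref{eq:h}, give
\[
\Psi_{t+1}\le\Psi_t-\eta Q-\eta\inn{\by}{\bxi}+\tfrac32\norm{\bh}^2,
\]
where
\[
\by=\nabla+\lambda\bp,\qquad Q=\inn{\nabla+\lambda\bp}{\nabla+\bu}+\tfrac\gamma4P_a(\bx).
\]
For either value of $s$ we have $\norm{\bp-\bu}\le a$, so $\norm{\by}^2\le3H$. It remains to show that $Q\ge H/40-21(1-s)a^2$. Because $0.95\cdot1.07>1$,
\begin{equation}\label{eq:quad}
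\inn{\nabla+\lambda\bu}{\nabla+\bu}+\tfrac18\norm{\bu}^2
\ge\norm\nabla^2-2\norm\nabla\norm\bu+1.12\norm\bu^2
\ge\tfrac1{20}\big(\norm\nabla^2+\norm\bu^2\big).
\end{equation}

If $s=1$, then $\bp=\bu$ and
\[
P_a(\bx)-\frac\gamma2\norm\bx^2=am-\frac{a\norm\bx^2}{2m}\ge\frac{am}2 .
\]
As $\gamma\ge a/m$, this yields $\gamma P_a(\bx)\ge\frac12(\norm\bu^2+a^2)$. Then \eqref{eq:quad} gives $Q\ge H/20$.

If $s=0$, then $\gamma=a^2$ and $\gamma P_a(\bx)\ge\frac12\norm\bu^2$. By \eqref{eq:quad} and the inequality $az\le z^2/40+10a^2$,
\[
Q\ge\tfrac1{20}\big(\norm\nabla^2+\norm\bu^2\big)-a\big(\norm\nabla+\norm\bu\big)\ge\tfrac1{40}H-21a^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
\emph{Step 1: movement is bounded by descent.}
We have $\omega_t\le1-\eta_t$, $\norm{\bd_{t-1}}^2\le v_{t-1}$ and $\norm{\E_t\bh_t}\le\eta_t\sqrt{2H_t}$. Using $2\sqrt{2vH}\le v/2+4H$ and Lemma~\ref{lem:facts}(iv),
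\begin{align*}
\E_tv_t&\le(1-\eta_t)\big(v_{t-1}+\eta_tv_{t-1}/2+4\eta_tH_t\big)+3\eta_tH_t/A\\
&\le(1-\eta_t/2)v_{t-1}+4.01\,\eta_tH_t .
\end{align*}
Since $(4+\eta_t)(1-\eta_t/2)\le4-\eta_t$ and $\eta_t\le1/400$, it follows that
\begin{equation}\label{eq:move}
\E_t[4v_t+I_t]\le4v_{t-1}-\eta_tv_{t-1}+19\,\eta_tH_t .
\end{equation}
Let $\Phi_t=1600\Psi_t+4v_{t-1}$. Let $U_t$ be $4v_t+I_t$ plus $1600$ times the right side of \eqref{eq:step}, so that $\Phi_{t+1}+I_t\le U_t$. We have $1600(\frac1{40}-\frac9{2A})=22$ and $1600\cdot21=K$. Thus \eqref{eq:move} and Lemma~\ref{lem:facts}(iv) give
\begin{equation}\label{eq:U}
\E_tU_t\le\Phi_t-w_t+K(1-s_t)\eta_ta_t^2 .
\end{equation}

\emph{Step 2: the test limits the deficit.}
In stage $k$, the sum in \eqref{eq:test} is below $b_k$ until the test fires. The firing step adds at most $\eta_ta_t^2\le4^{-k}$. Later steps of the stage have $s_t=1$ and $I_t\ge0$. Hence, for every $T$,
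\[
\sum_{t\le T}\big(K(1-s_t)\eta_ta_t^2-I_t\big)\le K\sum_{k\ge0}(b_k+4^{-k})\le C .
\]
Put $X_t=U_t-\E_tU_t$. Summing over $t$, and using \eqref{eq:U} and $\Psi_1\le\Delta+1$, we obtain
\begin{equation}\label{eq:master}
\Phi_{T+1}+\sum_{t\le T}w_t\le C(1+\Delta)+\sum_{t\le T}X_t .
\end{equation}
Since $\Phi_{T+1}\ge0$, taking expectations and letting $T\to\infty$ gives $\E W\le C(1+\Delta)$.

\emph{Step 3: the supremum.}
Let $\Psi_T^*=\max_{t\le T}\Psi_t$, which is integrable. By Lemma~\ref{lem:facts}(iv), $\E\sum_t\norm{\bh_t}^2\le\E W$, and the conditional variance of $\eta_t\inn{\by_t}{\bxi_t}$ is at most $w_t(1+2\Psi_t)$. Sum \eqref{eq:step} and apply Lemma~\ref{lem:mart}:
\[
\E\Psi_T^*\le C(1+\Delta)+3\,\E\sqrt{W(1+2\Psi_T^*)}
\le C(1+\Delta)+9\,\E W+\tfrac14\big(1+2\,\E\Psi_T^*\big).
\]
Rearrange and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
The event $\{t\in J_k\}$ is predictable. By Lemma~\ref{lem:facts}(iv), the conditional variances of the terms of $M_k$ sum to at most $4^{-k}W(1+2\Psi^*)$. Lemmas~\ref{lem:mart} and~\ref{lem:total} give $\E|M_k|\le C2^{-k}(1+\Delta)$. Since $\sum_k2^{-k}/b_k<\infty$, we get $\E Y\le C(1+\Delta)$.

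Write $J_k=\{\tau,\dots,j\}$. Because $S_k\le\bar a_k^2\sum_{J_k}\eta_t$, it suffices to prove
\begin{equation}\label{eq:goal}
S_k\ge b_k\qquad\text{and}\qquad\sum_{t\in J_k}\eta_t\norm{\nabla_t}^2\le CYS_k .
\end{equation}

\emph{Case 1: the test does not fire.}
Then $J_k$ is the whole stage and $\gamma_t=a_t^2$ on it. We have $a_{j+1}\le\bar a_k/2$, and $a_\tau\ge0.99\,\bar a_k$ by Lemma~\ref{lem:facts}(ii). So by \eqref{eq:n},
\[
1-S_k\le\prod_{t=\tau}^j(1-\eta_t\gamma_t)=\frac{\beta_{\tau-1}}{\beta_j}=\frac{n(a_\tau)}{n(a_{j+1})}\le\Big(\frac{a_{j+1}}{a_\tau}\Big)^2\le\frac12 .
\]
Thus $S_k\ge\frac12\ge b_k$ and $\sum_{J_k}\eta_t\norm{\nabla_t}^2\le W\le2WS_k$.

\emph{Case 2: the test fires at $j$.}
By \eqref{eq:test}, $S_k\ge b_k$ and $\sum_{J_k}I_t\le KS_k$. The last term of the sum in \eqref{eq:test} is positive, because $j$ is the first crossing. Hence $v_j\le Ka_j^2\le K4^{-k}$.

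We bound the drop of $f$ over the window from both sides. Let $F_t=\int f\,d\nu_t$, with $\nu_t$ as in Lemma~\ref{lem:facts}(v). Integrating Assumption~\ref{a1} at the base point $\bx_{t+1}$ gives
\[
F_t-f(\bx_{t+1})\le\norm{\nabla_{t+1}}\sqrt{v_t}+\tfrac12v_t\le\tfrac14\norm{\nabla_{t+1}}^2+\tfrac32v_t .
\]
For $t=j$, the middle expression is at most $C2^{-k}(1+\Psi^*)$, by \eqref{eq:self} and the bound on $v_j$. Also $F_\tau=f(\bx_\tau)$, and $F_{t-1}-F_t=\eta_t(F_{t-1}-f(\bx_t))$ for $\tau<t\le j$. Summing, and using $\eta_tv_{t-1}\le\eta_{t-1}v_{t-1}$,
\[
f(\bx_\tau)-f(\bx_{j+1})\le\sum_{t\in J_k}\eta_t\big(\tfrac14\norm{\nabla_t}^2+\tfrac32v_t\big)+C2^{-k}(1+\Psi^*).
\]
In the other direction, Assumption~\ref{a1} at the base point $\bx_t$ and \eqref{eq:h} give
\[
f(\bx_t)-f(\bx_{t+1})\ge\tfrac34\eta_t\norm{\nabla_t}^2-\eta_t\norm{\bu_t}^2+\eta_t\inn{\nabla_t}{\bxi_t}-\tfrac12\norm{\bh_t}^2 .
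\]
Sum this over $J_k$ and compare the two bounds:
\[
\tfrac12\sum_{t\in J_k}\eta_t\norm{\nabla_t}^2\le\tfrac32\sum_{t\in J_k}I_t+|M_k|+C2^{-k}(1+\Psi^*).
\]
Now $\sum_{J_k}I_t\le KS_k$, $|M_k|\le Yb_k\le YS_k$ and $2^{-k}\le Cb_k\le CS_k$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $Z=CY$ with $C$ large enough.

(a) If $r_T>1$, then $G_T\le2\Delta\le2Yr_T$ by \eqref{eq:self}. Assume now that $r_T\le1$. Then $n(1)\le n(\sqrt{r_T})=Tr_T$ by \eqref{eq:r}.

If no stage is complete, then $a_{T+1}>a_1/2$, so \eqref{eq:n} gives
\begin{equation}\label{eq:stage0}
\beta_T\le16An(a_1)=16A\max\{1+\rho,\,n(1)\}.
\end{equation}
Hence $G_T\le W\beta_T/T\le CY\big((1+\rho)/T+r_T\big)$.

If $k$ is the last completed stage, then $a_{T+1}>\bar a_k/4$. Lemmas~\ref{lem:window} and~\ref{lem:facts}(iii) give
\begin{equation}\label{eq:Ga}
G_T\le CYa_{T+1}^2\le CYr_T .
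\end{equation}

(b) The sequence $\eta_ta_t^2$ is decreasing, and its sum is at most $W$, which is finite almost surely. So $T\eta_Ta_T^2\to0$. Let $N(a)=n(a)/a^2$, so that $N(\sqrt{r_T})=T$. By \eqref{eq:n},
\[
\min\big\{1,(a_{T+1}^2/r_T)^3\big\}\le\frac{N(\sqrt{r_T})}{N(a_{T+1})}=AT\eta_Ta_{T+1}^2\longrightarrow0 .
\]
The first inequality in \eqref{eq:Ga} applies for all large $T$, so $G_T/r_T\to0$ almost surely. The sequence $Tr_T=n(\sqrt{r_T})$ is increasing. By (a), $G_T/r_T$ is therefore at most a fixed multiple of $Z$, and dominated convergence applies.

(c) Here $n(a)=\sigma^2/a^2$, and the uniform average is at most $W\beta_T/T$. If no stage is complete, use \eqref{eq:stage0}, which does not require $r_T\le1$. Otherwise let $k$ be the last completed stage, so that $\beta_T\le16A\sigma^2/\bar a_k^2$. In stage $k$ we have $\eta_t\le\bar a_k^2/(A\sigma^2)$. Thus
\[
b_k\le S_k\le\frac{T\bar a_k^4}{A\sigma^2},\qquad\text{and so}\qquad\beta_T\le16\sigma\sqrt{AT/b_k}.
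\]
We also have $b_k\le S_k\le T4^{-k}$. This forces $k\le C\log(T+1)$, and hence $1/b_k\le C\ell_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bg}]
Repeat the proof of Lemma~\ref{lem:step} with $\frac{a^2}2\norm\bx^2$ in place of $P_a(\bx)$, and call the resulting potential $\Psi'_t$. Now $\bp=\bu$, so \eqref{eq:quad} gives $Q\ge H'_t/20$, where $H'_t=\norm{\nabla_t}^2+\norm{\bu_t}^2$.

Since $n(a)\ge B^2/a^4$, we have $\eta_tB^2\norm{\bx_t}^2\le\norm{\bu_t}^2/A$. With Lemma~\ref{lem:facts}(i), this gives $\E_t\norm{\bh_t}^2\le3\eta_tH'_t/A+\sigma^2\eta_t^2$. Hence $\E_t\Psi'_{t+1}\le\Psi'_t-\eta_tH'_t/40+\frac32\sigma^2\eta_t^2$, and
\[
\frac1T\sum_{t\le T}\E\norm{\nabla_t}^2\le\frac{40\beta_T}T\Big(\Delta+\frac32\sigma^2\sum_{t\ge1}\eta_t^2\Big).
\]
By Lemma~\ref{lem:facts}(iii) and \eqref{eq:rq}, $a_t^2=\cO(t^{-1/3})$. So $\eta_t\le a_{t+1}^4/(AB^2)=\cO(t^{-2/3})$, and the series converges. Finally, $\beta_T=\beta_0+\sum_{t\le T}a_t^2=\cO(T^{2/3})$.
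\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:hp}}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
By Jensen's inequality, Assumption~\ref{a4} holds with $\rho=0$ and $V\equiv\sigma^2$. In stage $k$ we have $\eta_t\sigma^2\le a_t^2\le4^{-k}$. We must bound $Y$.

The standard moment generating function bounds for centered sub-Gaussian and sub-exponential variables \citep[Propositions~2.5.2 and~2.7.1]{Vershynin} give
\begin{equation}\label{eq:mgf}
\E_te^{\inn{\bq}{\bxi_t}}\le e^{C\sigma^2\norm\bq^2},\qquad
\E_te^{\mu(\norm{\bxi_t}^2-\E_t\norm{\bxi_t}^2)}\le e^{C\mu^2\sigma^4},
\end{equation}
for predictable $\bq$ and $\mu$ with $|\mu|\sigma^2\le1/C$. We also use Ville's inequality: a non-negative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

Expanding $U_t$ as a function of $\bxi_t$ shows that the increments in \eqref{eq:master} are
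\[
X_t=\eta_t\inn{\bq_t}{\bxi_t}+\kappa_t\eta_t^2\big(\norm{\bxi_t}^2-\E_t\norm{\bxi_t}^2\big),
\]
where $\kappa_t=2405+\eta_t$ and
\[
\bq_t=-1600\by_t-2(4+\eta_t)\omega_t\bd_{t-1}+2\kappa_t\eta_t(\nabla_t+\bu_t).
\]
We have $\eta_t\norm{\bq_t}^2\le Cw_t$, $\eta_t\sigma^2\le1$ and $\eta_t^4\sigma^4\le\eta_ta_t^2\le w_t$. By \eqref{eq:mgf} and Cauchy--Schwarz, there is a universal $C_1$ with $\E_te^{\theta X_t}\le e^{C_1\theta^2w_t}$ for $0\le\theta\le1/C_1$. Take $\theta=1/(2C_1)$. By Ville's inequality, with probability at least $1-\delta/2$,
\[
\sum_{t\le T}X_t\le\frac12\sum_{t\le T}w_t+2C_1\log\frac2\delta\qquad\text{for all }T .
\]
On this event, \eqref{eq:master} gives $W+\Psi^*\le C(\Delta+\log(e/\delta))$.

Next apply the first bound of \eqref{eq:mgf} with $\bq=\pm2^k\eta_t\nabla_t\mathbf 1\{t\in J_k\}$, for which $\sigma^2\norm\bq^2\le w_t$. By Ville's inequality, with probability at least $1-2^{-k-2}\delta$,
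\[
2^k|M_k|\le CW+\log(2^{k+3}/\delta).
\]
These failure probabilities sum to $\delta/2$, and $(k+1)2^{-k}/b_k\le C$. So $Y\le C(\Delta+\log(e/\delta))$ with probability at least $1-\delta$. The bound on $G_T$ follows from Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
\emph{The instance.}
Fix an even $C^2$ function $\phi\ge0$ that vanishes near $0$ and equals $1+(s-1)^2/2$ for $s\ge1/2$. Fix a compactly supported $C^2$ function $\psi\ge0$ with $\psi(y)=1-y$ for $|y|\le1/2$. For $c_0,\mu\in(0,1]$ and an integer $t_0\ge1$, define on $\R^{T+1}$, with coordinates $x^{(0)},\dots,x^{(T)}$,
\[
R(\bx)=1+\sum_{j=t_0}^T\eta_j^2\,\phi\big(x^{(j)}/\eta_j\big),\qquad
f(\bx)=c_0R(\bx)\,\psi\big(\mu x^{(0)}/R(\bx)\big).
\]
Then $f\ge0$ and $f(\bzero)=c_0\le1$. With $y=\mu x^{(0)}/R$,
\[
\nabla^2f/c_0=\big(\psi(y)-y\psi'(y)\big)\nabla^2R+\frac{\psi''(y)}R(\mu\be_0-y\nabla R)(\mu\be_0-y\nabla R)^\top .
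\]
We have $R\ge1$ and $\norm{\nabla^2R}\le\norm{\phi''}_\infty$, so $\norm{\nabla R}^2\le2\norm{\phi''}_\infty R$. The right side is therefore bounded in terms of $\phi$ and $\psi$ alone. Choose $c_0$, depending only on them, so that $\nabla f$ is $1$-Lipschitz. Then choose $t_0$ with $\gamma_t\le c_0$ for all $t>t_0$, and set $\mu^2=m_T/(2t_0)$.

At $\bx$ the oracle returns $\nabla f(\bx)\pm\be_j$ with a fair random sign, where $j\ge1$ is the first index with $x^{(j)}=0$. If there is no such index, it adds no noise.

\emph{The trajectory.}
We show by induction that, for $t\le T$:
\begin{enumerate}
\item[(1)] for $j\ge1$, $x_t^{(j)}=0$ exactly when $j\ge t$;
\item[(2)] $|x_t^{(j)}|/\eta_j\in[\frac12,1]$ for $t_0\le j<t$;
\item[(3)] $0\le\mu x_t^{(0)}\le R(\bx_t)/2$, and hence $\nabla f(\bx_t)=c_0(\nabla R(\bx_t)-\mu\be_0)$.
\end{enumerate}
These hold at $t=1$. Suppose they hold up to some $t<T$. The noise at step $t$ is $\pm\be_t$, and $\phi'(0)=0$. So $|x_{t+1}^{(t)}|=\eta_t$ and later coordinates stay zero. The coordinates with $1\le j<\min\{t,t_0\}$ become $\pm\eta_t$.

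For $t_0\le j<t$, assume by symmetry that $x_t^{(j)}>0$. By \eqref{eq:h}, the ratio $s=x_t^{(j)}/\eta_j$ is mapped to $s-\eta_t(c_0(s-1)+\gamma_ts)$. This map is non-decreasing because $c_0\le1\le\beta_{t-1}$. It sends $1$ to at most $1$. It sends $\frac12$ to at least $\frac12$ because $\gamma_t\le c_0$. This proves (1) and (2) at $t+1$.

It follows that $R(\bx_{t+1})\ge1+\sum_{j=t_0}^t\eta_j^2\ge E_t/t_0$. By \eqref{eq:sda}, $\mu x_{t+1}^{(0)}=c_0\mu^2t\eta_t\le E_t/(2t_0)$, which proves (3) at $t+1$.

By (3), $\norm{\nabla f(\bx_t)}^2\ge c_0^2\mu^2=c\,m_T$ for all $t\le T$, with $c=c_0^2/(2t_0)$.

\emph{The size of $m_T$.}
Suppose that $m_T\le\Lambda/\sqrt T$ for some $\Lambda$ and infinitely many $T$. Since $E_t/(t\eta_t)\ge1/t$, the minimizing indices $t\le T$ tend to infinity along these $T$. They satisfy $t\eta_t^2\ge E_t^2/\Lambda^2$. Monotonicity gives $E_t\ge t\eta_t^2$, so $E_t\le\Lambda^2$ along these indices. Hence $\sum_j\eta_j^2<\infty$, and so $t\eta_t^2\to0$. This contradicts $t\eta_t^2\ge1/\Lambda^2$.

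For $\eta_t=1/(1+\sqrt t)$ we have $\eta_j^2\ge1/(4j)$ and $t\eta_t\le\sqrt t$. So $E_t/(t\eta_t)\ge(4+\log t)/(4\sqrt t)$. The right side is decreasing in $t$ and at most $1$, which gives the last claim.
\end{proof}

\subsection{Additional Helper Lemmas}

\begin{lemma}\label{lem:facts}
Consider \eqref{eq:rule} with any predictable switches $s_t\in\{0,1\}$. Every stage is non-empty and finite, and the following hold for each step $t$ of stage $k$.
\begin{enumerate}
\item[(i)] $a_t\le2^{-k}$, $\ a_t^2\le\gamma_t\le2$, and $1/\eta_t\ge An(a_t)\ge A4^k(1+\rho)$.
\item[(ii)] $0.99\le a_{t+1}/a_t\le1-\eta_t\gamma_t/4$.
\item[(iii)] $a_{t+1}^2\le20r_t$.
\item[(iv)] $A\eta_t\E_t\norm{\bxi_t}^2\le\min\{H_t,\,4^{-k}(1+2\Psi_t)\}$ and $\E_t\norm{\bh_t}^2\le3\eta_tH_t/A$.
\item[(v)] Define probability measures by $\nu_t=\omega_t\nu_{t-1}+(1-\omega_t)\delta_{\bx_t}$, where $\delta_{\bx}$ is the point mass at $\bx$. Then
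\[
\bd_t=\int(\bx_{t+1}-\by)\,d\nu_t(\by),\qquad v_t=\int\norm{\bx_{t+1}-\by}^2\,d\nu_t(\by)\ge\norm{\bd_t}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use $a_1\le1$, $n(a_1)\ge1+\rho$, $\beta_t\ge\beta_{t-1}=An(a_t)$ and \eqref{eq:n}.

(ii) We have $n(a_t)/n(a_{t+1})=1-\eta_t\gamma_t\ge199/200$. By \eqref{eq:n}, the ratio $a_{t+1}/a_t$ lies between $(1-\eta_t\gamma_t)^{1/2}$ and $(1-\eta_t\gamma_t)^{1/4}$. In particular, no stage is skipped.

(iii) Let $N(a)=n(a)/a^2$. From $An(a_{t+1})=\beta_t\ge ta_{t+1}^2$ we get $N(a_{t+1})\ge t/A=N(\sqrt{r_t})/A$. If $a_{t+1}\ge\sqrt{r_t}$, then \eqref{eq:n} gives
\[
(a_{t+1}^2/r_t)^2\le N(\sqrt{r_t})/N(a_{t+1})\le400 .
\]
Otherwise the claim is immediate. Since $r_t\to0$, every stage ends.

(iv) Treating $z\le1/a$ and $z>1/a$ separately, Assumption~\ref{a4} gives
\[
V(z)\le V(1/a)(1+a^2z^2)=n(a)(a^2+a^4z^2).
\]
With (i), this yields
\[
A\eta_t\E_t\norm{\bxi_t}^2\le4^{-k}\norm{\nabla_t}^2+a_t^2+a_t^4\norm{\bx_t}^2 .
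\]
The right side is at most $H_t$, because $\gamma_t\ge a_t^2$. It is at most $4^{-k}(1+2\Psi_t)$, by \eqref{eq:self} and $a_t^2\norm{\bx_t}^2\le2P_{a_t}(\bx_t)$. Finally,
\[
\E_t\norm{\bh_t}^2\le\eta_t^2\big(2H_t+\E_t\norm{\bxi_t}^2\big)\le3\eta_tH_t/A .
\]

(v) Write $\bx_{t+1}-\by=(\bx_t-\by)+\bh_t$. The two integrals then satisfy the recursions that define $\bd_t$ and $v_t$, and the induction starts because $\omega_1=0$. The inequality is Jensen's.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $(\zeta_t)$ be martingale differences with finite conditional variances. Then
\[
\E\sup_T\Big|\sum_{t\le T}\zeta_t\Big|\le3\,\E\Big(\sum_{t\ge1}\E_t\zeta_t^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For square-integrable martingales this is in \citet[Section~4.5]{Durrett}. In general, stop the martingale just before the predictable sum $\sum_t\E_t\zeta_t^2$ exceeds a given level. Then let the level tend to infinity and use monotone convergence.
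\end{proof}

\end{document}
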